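\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\vsp}{\par\vspace*{5mm}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathsf{E}_\mu}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\osc}{\mathrm{osc}\,}
\newcommand{\st}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\medskip\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\begin{document}
\title{\bf Finite Closure in Gauge-Invariant\\ Ising Spin Systems:\\ a Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}PACS: 75.10.Nr, 05.20.-y, 02.50.Ga\end{center}

\begin{abstract}
We ask which disordered Ising systems are described exactly by finitely many instantaneous order parameters. We consider Glauber dynamics from a random initial state, for any ensemble of symmetric pair couplings that is gauge invariant and bounded in operator norm. The order parameters must vary continuously and predict the limiting mean magnetisation under all piecewise constant protocols of temperature and field, within an arbitrarily small range of high temperatures and weak fields. Nothing else is assumed about them or their equations. Given that the limit exists, we prove that such order parameters exist if and only if the system consists of independent finite clusters of finitely many types, up to a change of the couplings of mean squared Frobenius norm $o(N)$. This rules out finite closure for the Sherrington-Kirkpatrick model, the Hopfield model at extensive loading, the random orthogonal model, and the $\pm J$ model on any connected graphs of bounded degree. In the same class, the magnetisation and energy used by Coolen and Sherrington suffice only when the couplings themselves are negligible.
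\end{abstract}

\pagebreak
Exact theories of mean-field spin-glass dynamics are formulated in terms of correlation and response functions of two times. They have been made rigorous in several settings \cite{BG,Gr} and are still being extended \cite{Fan,Sz}. Some models allow a far more economical description. In the Hopfield model with finitely many patterns, a few order parameters measured at a single time obey autonomous differential equations \cite{CR}. Coolen and Sherrington (CS) \cite{CS} obtained equations of this second kind for the Hopfield model near saturation and for the Sherrington-Kirkpatrick (SK) model, by assuming that probability is spread evenly over the sub-shells of the order parameters.

Coolen and Franz \cite{CF} tested the CS procedure on a linear Langevin system with Wigner couplings. They found it exact once the disorder is switched off, and inexact otherwise. Simulations showed deviations in the Hopfield model \cite{ON}. Nishimori and Yamana \cite{NY} showed by a high-temperature expansion that equipartitioning fails in the SK model, even for the refined theory of \cite{CLS}.

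Each of these tests concerns one model and one choice of observables. They leave open whether other observables, or another kind of disorder, would have succeeded. This is the basic question about the method, because the CS procedure returns the correct law whenever a closed self-averaging law exists \cite{CLS}. For epidemics on configuration graphs, the degree distributions for which one prescribed closure is exact have been classified \cite{KKR}. We know of no result that ranges over general couplings and over all choices of order parameters.

The toy model of \cite{CF} suggests that the spectrum might decide. If its coupling matrix is given finitely many eigenvalues, the squared projections of the state on the eigenspaces obey closed equations. In this letter we give the answer for Ising spins with gauge-invariant couplings of bounded norm. A finite spectrum is not enough: the system must fall apart into finite pieces.
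\vsp

We take $N$ spins $\sigma_i=\pm1$, a random symmetric matrix $J$ with zero diagonal, and local fields $h_i=\sum_jJ_{ij}\sigma_j$. Each spin is updated at rate one by the heat-bath rule, so the generator is
\be
L_cf=\sum_i[\psi_c(h_i)-\sigma_i]\,\partial_if,\qquad \psi_c(h)=\tanh(\beta h+\theta),
\ee
where $\partial_if=\frac12[f|_{\sigma_i=1}-f|_{\sigma_i=-1}]$ and $\theta$ is the external field in units of the temperature. The control $c=(\beta,\theta)$ lies in $[0,c_0]\times[-c_0,c_0]$, for a fixed $c_0>0$ that may be arbitrarily small. We write $\E$ for the disorder average and assume:
\begin{itemize}
\item[(G)] $J$ and $\xi J\xi$ have the same law, for every diagonal sign matrix $\xi$;
\item[(N)] the operator norm satisfies $\|J\|\le1$.
\end{itemize}
No independence is required. Any deterministic matrix satisfies (G) after conjugation by random signs. The constant in (N) is a choice of units. If (N) holds only with probability tending to one, we set $J=0$ on the exceptional event.

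A {\it protocol} $w$ is a finite sequence of controls, each applied for a given duration. We write $wz$ for $w$ followed by $z$. The spins start independent and uniform, and $\bra\cdot\ket_w$ is the average at the end of $w$, given $J$. Put $M=\sum_i\sigma_i$ and $m_N(w)=N^{-1}\E\bra M\ket_w$.

\st{Definition} The system {\it closes with $k\ge1$ order parameters} if $m(w)=\lim_Nm_N(w)$ exists for all $w$, and there is a map $\Omega$ from protocols to $\mathbb R^k$, continuous in the durations for each fixed sequence of controls, such that
\be
\Omega(w)=\Omega(w')\quad\Longrightarrow\quad m(wz)=m(w'z)\ \text{ for all }z.
\label{closure}
\ee

Any exact theory $\dot\Omega=V_c(\Omega)$ with locally Lipschitz $V_c$, in which $m$ is a function of $\Omega$, has this property. Continuity is there to forbid encoding the whole history in the digits of one number. Only states that can be prepared from the homogeneous initial condition are tested.

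\st{Theorem 1} {\it Assume (G), (N), and that $m(w)$ exists for all $w$. The following are equivalent.
\begin{itemize}
\item[(a)] The system closes with finitely many order parameters.
\item[(b)] There are a finite list of finite coupling matrices, and random matrices $B$ that are block diagonal after a permutation of the sites, with all blocks from the list, such that $\E\,\tr(J-B)^2=o(N)$.
\item[(c)] The system closes by a finite set of linear differential equations.
\end{itemize}
If $k$ order parameters suffice, the blocks can be taken to have at most $(2k)^{k+2}$ sites.}

\st{Theorem 2} {\it Assume (G) and (N).
\begin{itemize}
\item[(i)] Suppose $m(w)$ exists for all $w$. Let $\Omega$ consist of $m$ and any limiting averages of observables that are even under $\sigma\to-\sigma$, such as the interaction energy. Then (\ref{closure}) holds if and only if $\E\,\tr J^2=o(N)$.
\item[(ii)] Add a fixed bias $J_0/N$ to every off-diagonal coupling. If the biased system closes with $k$ order parameters, then $\E\,\tr(J-B)^2=o(N)$ for matrices $B$ with at most $2k+2$ nonzero entries per row.
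\end{itemize}}

Condition (b) fails if $\max_{ij}|J_{ij}|\to0$ in probability while $N^{-1}\E\,\tr J^2\not\to0$. This covers the SK model and the Hopfield model with $\alpha N$ patterns, $\alpha>0$. It also covers the random orthogonal model \cite{MPR}, whose limiting spectrum has only two points. Condition (b) fails as well for independent symmetric $\pm J$ couplings on connected graphs of bounded degree, the chain included, since cutting such a graph into bounded pieces removes of order $N$ bonds. Theorem 2(ii) adds the SK model with ferromagnetic bias, and the Hopfield model with $m$ and $\theta$ taken along a stored pattern. These are the two settings of \cite{CS}. The perturbations allowed in (b) are those of the mean-field condition of \cite{BM}.

We prove (a)$\Rightarrow$(b) by bounding first the number of neighbours of a spin, then the diameter of a cluster, and then the number of cluster types. Throughout, $C$ denotes constants independent of $N$, $|\cdot|$ is the Euclidean norm of a vector, and $\osc f=\max f-\min f$. By (G) we may write $J=\xi A\xi$, with $A$ a copy of $J$ and independent uniform signs $\xi_i$.
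\vsp

We begin by turning closure into a rank condition. Such conditions are classical in the realisation theory of smooth control systems \cite{HK}. We avoid smoothness by using the Borsuk-Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. That theorem states that a continuous map from the sphere $S^k$ to $\mathbb R^k$ identifies two antipodal points.

Let $P_z$ be the transition operator of a protocol $z$. Call a function $F(\sigma)$, depending on $N$ and $J$, {\it readable} if for each $\delta>0$ there is a finite linear combination $G$ of functions $P_zM$, with fixed protocols and coefficients, such that
\[
\limsup_NN^{-1}\E\,\osc(F-G)\le\delta .
\]
Readable functions form a linear space that is closed under such approximations. It is invariant under each $P_z$, since $P_z$ contracts the oscillation. By (\ref{closure}),
\be
\Omega(w)=\Omega(w'),\ F\text{ readable}\quad\Longrightarrow\quad N^{-1}\E[\bra F\ket_w-\bra F\ket_{w'}]\to0 .
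\label{read}
\ee
Given a reference protocol $w$, we obtain $w(s)$ by replacing its control with other fixed controls during $k+1$ short {\it pulses}. These start at distinct fixed times and have lengths $s=(s_0,\ldots,s_k)$.

\st{Lemma 1} {\it Let the system close with $k$ order parameters and let $F_0,\ldots,F_k$ be readable. Suppose that
\[
N^{-1}\E[\bra F_a\ket_{w(s)}-\bra F_a\ket_w]=\sum_bR_{ab}s_b+O(|s|^{3/2}),
\]
with $R$ and the error bounded uniformly in $N$. Then $\det R\to0$.}

\pf For small $\epsilon$ there is a unit vector $e\in\mathbb R^{k+1}$ with $\Omega(w(\epsilon\one+\epsilon e))=\Omega(w(\epsilon\one-\epsilon e))$. By (\ref{read}), $\limsup_N|Re|\le C\epsilon^{1/2}$. So the smallest singular value of $R$ tends to zero.\qed

The determinant is multilinear. We may therefore replace each column by a fixed linear combination of columns coming from different pulses, or by a limit of such combinations that is uniform in $N$. Below, the pulse times used for different columns can always be chosen distinct.
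\vsp

We now show that closure forces $J$ to be sparse. For random vectors put $(v,u)=N^{-1}\E\,v\cdot u$ and $\|v\|_p^p=N^{-1}\E\sum_i|v_i|^p$. Call $v$ readable if $v\cdot\sigma$ is. The vector $\one$ is readable, and readability survives approximation in $\|\cdot\|_2$ that is uniform in $N$.

Let $\Em$ denote the average over independent spins of mean $\mu$, where $0<\mu<\tanh c_0$. Under $\E\,\Em$ the field $h_i$ is a sum with independent random signs and $\sum_jJ_{ij}^2\le1$, so all its moments are bounded. Powers of $h$ can be made from the $\psi_c$. Choose $\theta$ with $\tanh^{(n)}\theta\neq0$, and let $\psi^{n,\epsilon}$ be the $n$-th forward difference of $\psi_c$ in $\beta$ at $\beta=0$, with step $\epsilon$, divided by $\epsilon^n\tanh^{(n)}\theta$. Then
\be
\psi^{n,\epsilon}(h)-h^n=O\big(\epsilon(1+|h|)^{n+1}\big),
\label{powers}
\ee
and the same bound holds for its first two derivatives in $h$.

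\st{Lemma 2} {\it Let $v$ be readable with $\|v\|_4\le C$, and let $\psi$ be one of the $\psi_c$ or a power of $h$. Then $v'_j=\sum_iv_i\,\Em\,\partial_j\psi(h_i)$ is readable, and $\|v'\|_2\le C$.}

\pf Take first $\psi=\psi_c$. Put $P_t=e^{tL_c}$, $F=v\cdot\sigma$ and $G=(L_c+1)F=\sum_iv_i\psi(h_i)$. The function $G$ is $C|v|$-Lipschitz, and on average at most $tN$ spins change in time $t$. Hence $\|P_tG-G\|_\infty\le C|v|\sqrt{tN}$. Since $e^tP_tF-F=\int_0^te^uP_uG\,du$, letting $t\to0$ shows that $G$ is readable.

Now apply the control $(0,\tanh^{-1}\mu)$ for a time $\ln(1/\rho)$. It maps $G$ to $\sum_iv_ig_i(\rho)$, where $g_i(\rho)$ is the mean of $\psi(h_i)$ for independent spins with means $\mu+\rho y_j$, and $y=\sigma-\mu\one$. The $r$-th derivative of $g_i$ is the corresponding mean of $(\sum_jy_j\partial_j)^r\psi(h_i)$, with $y$ held fixed. Taylor's formula gives
\be
\partial_j\psi(h_i)=J_{ij}\psi'(h_i)-2J_{ij}^2\sigma_j\int_0^1(1-u)\,\psi''(h_i-2uJ_{ij}\sigma_j)\,du .
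\label{taylor}
\ee
Put $z_i=1+|(Jy)_i|$, so that $\sum_iz_i^2\le CN$. Using (\ref{taylor}) once gives $|g_i'|\le Cz_i$. Applying it again to each term gives $|g_i''|\le Cz_i^2$. Therefore
\[
|g_i(\rho)-g_i(0)-\rho g_i'(0)|\le C\min(\rho z_i,\rho^2z_i^2)\le C(\rho z_i)^{3/2}.
\]
We have $\sum_iv_ig_i'(0)=v'\cdot y$. By H\"older's inequality, $\rho^{-1}\sum_iv_i[g_i(\rho)-g_i(0)]$ differs from $v'\cdot y$, uniformly in $\sigma$, by an amount of mean at most $CN\rho^{1/2}\|v\|_4$. So $v'$ is readable.

The matrices $J$ and $(J_{ij}^2)$ have norm at most one. For any smooth $\psi$, (\ref{taylor}) thus gives
\[
\|v'\|_2\le C\|v\|_4\,\|\Em\psi^*(h)\|_4,\qquad \psi^*(h)=\max_{|x|\le2\|J\|}(|\psi'|+|\psi''|)(h+x).
\]
Together with (\ref{powers}) this proves the remaining statements.\qed

Let $e_n$ be the $n$-th elementary symmetric polynomial, and define
\be
u^n_i=e_n(J_{il}:l\ne i),\qquad v^n_j=\sum_iJ_{ij}\,e_n(J_{il}:l\ne i,j).
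\ee
The vector $\Em h^n$ is a polynomial in $\mu$ with top term $n!\,\mu^nu^n$. For $v=\one$ and $\psi=h^{n+1}$, the vector $v'$ of Lemma 2 is a polynomial in $\mu$ with top term $(n+1)!\,\mu^nv^n$. By interpolation in $\mu$, each $v^n$ is readable and bounded in $\|\cdot\|_2$.

Let $n$ be even. For a set of sites $V$ and $i\in V$, put $\xi_V=\prod_{l\in V}\xi_l$ and $a_i(V)=\prod_{l\in V\setminus i}A_{il}$. Then
\be
v^n_j=\sum_{V\ni j,\ |V|=n+2}\xi_V\,[\Sigma(V)-a_j(V)],\qquad \Sigma(V)=\sum_{i\in V}a_i(V).
\label{chaos}
\ee
By Cauchy-Schwarz, $\E_\xi(v_j^n)^2\le(n+1)\sum_iA_{ij}^2\,e_n(A_{il}^2:l)\le n+1$. A polynomial $f$ of degree $d$ in independent signs obeys Bonami's inequality $\E f^4\le9^d(\E f^2)^2$ \cite{OD}. So $\|v^n\|_4\le C$, and Lemma 2 with $\psi=h$ shows that $Jv^n$ is readable. These vectors will give the rows of $R$.

For the columns, take as reference the control $(0,c_0)$ applied during $[0,1]$. The spins then stay independent, with mean $\mu(t)=(1-e^{-t})\tanh c_0$. Insert pulses with controls $c^b$ at times $t_b$, and use the same clocks and random numbers for both processes. During pulse $b$, the perturbed configuration differs from the reference configuration at time $t_b$ only at sites updated in some pulse. Their mean number is $O(|s|N)$. We always have $\frac d{dt}\bra\sigma_i\ket=\bra\psi_c(h_i)\ket-\bra\sigma_i\ket$, so (N) gives
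\be
\bra\sigma\ket_{w(s)}-\bra\sigma\ket_w=\sum_bs_be^{t_b-1}\big[\mathsf E_{\mu(t_b)}\psi_{c^b}(h)-\one\tanh c_0\big]+O(|s|^{3/2})
\label{pulse}
\ee
in $\|\cdot\|_2$. Subtracting the column of the pulse $(0,0)$ removes the constant vector. By (\ref{powers}) and interpolation in $\mu$ we can then replace the bracket by any $u^{n'}$. Lemma 1 yields
\be
\det\big[(Jv^n,u^{n'})\big]_{n,n'\in\{0,2,\ldots,2k\}}\to0 .
\label{det}
\ee

This matrix is diagonal. Indeed
\[
(Ju^{n'})_j=v_j^{n'}+\sum_iJ_{ij}^2\,e_{n'-1}(J_{il}:l\ne i,j),
\]
with $e_{-1}=0$. The last sum does not depend on $\xi_j$, whereas $v^n_j$ is odd in $\xi_j$. So $(Jv^n,u^{n'})=(v^n,v^{n'})$, which vanishes for $n\ne n'$ by (\ref{chaos}). On the diagonal no cancellation is possible, whatever the matrix $A$, because
\[
\sum_{j\in V}[\Sigma(V)-a_j(V)]^2=n\,\Sigma(V)^2+\sum_{j\in V}a_j(V)^2 .
\]
Summing over $V$ gives
\be
\|v^n\|_2^2\ge N^{-1}\E\sum_je_{n+1}(J_{jl}^2:l).
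\ee
Let $\varrho_j\le1$ be the sum of the squared entries of row $j$ after its $2k$ largest have been removed. Choosing $n+1$ distinct entries one after another shows that $(n+1)!\,e_{n+1}(J_{jl}^2:l)\ge\varrho_j^{n+1}\ge\varrho_j^{2k+1}$ for $n\le2k$. By Jensen's inequality and (\ref{det}), $\E\sum_j\varrho_j=o(N)$.

Define $B$ by keeping $J_{ij}$ only if it is among the $2k$ largest in modulus in both row $i$ and row $j$, with ties broken by index. Then $B$ has at most $2k$ nonzero entries per row, and
\be
\E\,\tr(J-B)^2\le2\,\E\sum_j\varrho_j=o(N).
\label{sparse}
\ee
\vsp

Our next task is to pass from $J$ to $B$ in the dynamics, and to exploit detailed balance there. Call an ensemble {\it sparse} if the size of its entries and their number per row are bounded uniformly in $N$. Let $B^+=(|B_{ij}|)$, and let $\Delta$ bound the row sums of $B^+$. Put
\[
d_j(f)=\|\partial_jf\|_\infty,\qquad S_1(f)=\sum_jd_j(f),\qquad S_2(f)=S_1(f)+\sum_{j,l}\|\partial_j\partial_lf\|_\infty .
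\]
Then $\osc f\le2S_1(f)$, $\|L_cf\|_\infty\le2S_1(f)$ and $S_1(L_cf)\le CS_2(f)$. The following estimate is of a standard type \cite{Lig}.

\st{Lemma 3} {\it For sparse couplings $B$ and $P_t=e^{tL_c}$, we have $d(P_tf)\le e^{t(\beta B^+-1)}d(f)$ componentwise, and $S_2(P_tf)\le e^{Ct}S_2(f)$.}

\pf Write $\psi_i=\psi_c(h_i)$ and $\partial_U=\prod_{j\in U}\partial_j$, and let $I_U$ average uniformly over the spins in $U$. The product rule gives
\[
\partial_UL_cf=(L^U-|U|)\partial_Uf+\sum_{\emptyset\ne V\subset U}\sum_i(I_{U\setminus V}\partial_V\psi_i)(I_V\partial_{U\setminus V}\partial_if).
\]
Here $L^U=\sum_{i\notin U}(I_U\psi_i-\sigma_i)\partial_i$ is a Markov generator, so it generates contractions in the supremum norm. Moreover $|\partial_j\psi_i|\le\beta|B_{ij}|$ and $|\partial_j\partial_l\psi_i|\le\beta^2|B_{ij}B_{il}|$. Duhamel's formula and Gronwall's lemma, for $|U|=1$ and $|U|=2$, give the two bounds.\qed

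\st{Lemma 4} {\it Let the pair $(J,B)$ be invariant in law under simultaneous gauge transformations. Suppose $\|J\|\le1$, $B$ is sparse, and $\E\,\tr(J-B)^2=o(N)$. Then $m_N^J(w)-m_N^B(w)\to0$ for every $w$.}

\pf We use the relative entropy method, in the form of \cite{JW}. Write $(J,B)=(\xi A\xi,\xi A'\xi)$, condition on $A$ and $A'$, and put $D=A-A'$ and $\tau_i=\xi_i\sigma_i$. Let $\E^J$ and $\E^B$ average over $\xi$ and the respective dynamics. In the variables $\tau$, the sign $\xi_j$ enters only as the field $\theta\xi_j$ at site $j$.

We claim that, at all times $t$ during $w$,
\be
\E^Be^{y\cdot\tau(t)}\le e^{C|y|^2}\qquad(y\in\mathbb R^N).
\label{subg}
\ee
Coordinates with $|y_i|>1$ contribute at most $|y|^2$ to the exponent, so we may assume all $|y_i|\le1$. Let $f_u$ be the conditional mean of $y\cdot\tau(t)$ given $\xi$ and $\tau(u)$. By Lemma 3 there are numbers $d_j\le C$, with $\sum_jd_j^2\le C|y|^2$, such that $\|\partial_jf_u\|_\infty\le d_j$ for all $u\le t$. The backward equation for $f_u$ then gives $(\partial_u+L)e^{f_u}\le C|y|^2e^{f_u}$. Hence the left side of (\ref{subg}) is at most $e^{C|y|^2}\E^Be^{f_0}$.

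Now $f_0$ is a function of the independent signs $\tau_j(0)$ and $\xi_j$. It is odd under reversal of all of them, so its mean is zero. Reversing $\tau_j(0)$ changes it by at most $2d_j$. Reversing $\xi_j$ changes it by at most $2td_j$, by Duhamel's formula. A centred function $f$ of independent variables with differences bounded by $b_j$ satisfies $\E e^f\le\exp(\sum_jb_j^2/8)$ \cite{McD}. This proves (\ref{subg}).

Since $\|D\|\le1+\Delta$, averaging (\ref{subg}) over $y=\sqrt{2\gamma}\,Dg$, with $g$ standard Gaussian and $\gamma>0$ small and fixed, gives
\[
\E^Be^{\gamma|D\tau(t)|^2}\le\det(1-4C\gamma D^2)^{-1/2}\le e^{C'\tr D^2}.
\]
Put $x(t)=\E^J|D\tau(t)|^2$. An update of site $i$ contributes at most $\frac12c_0^2(D\tau)_i^2$ to the relative entropy of the $J$-process with respect to the $B$-process. The entropy inequality $\E_Pf\le H(P|Q)+\ln\E_Qe^f$ therefore gives
\[
\gamma x(t)\le\tfrac12c_0^2\int_0^tx(u)\,du+C'\tr D^2 .
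\]
Thus $x(t)\le C\,\tr D^2$. Finally, Lemma 3 bounds every $d_i(P^B_zM)$ by a constant. By Duhamel's formula the two magnetisations differ by at most $CN^{-1}\int\E^J\sum_i|(D\tau)_i|\,dt\le C(N^{-1}\tr D^2)^{1/2}$. Averaging over $A,A'$ completes the proof.\qed

\st{Lemma 5} {\it Let a sparse ensemble close with $k$ order parameters. Fix an integer $r\ge0$ and a control $c$ with $\beta\Delta<1$ and $|\theta|<c_0$, and put $L=L_c$. Along a subsequence of $N$ there is a fixed nonzero vector $(x_0,\ldots,x_k)$ such that
\be
F=\sum_{a=0}^kx_aL^{r+a}M\qquad\text{satisfies}\qquad\E\sum_i\|\partial_iF\|_\infty^2=o(N).
\label{null}
\ee}

\pf Each $L^aM$ is a sum of $N$ bounded terms. Each term involves boundedly many spins, and each spin enters boundedly many terms. So $\|L^aM\|_\infty+S_2(L^aM)\le C_aN$, and difference quotients in time show that $F_a=L^{r+a}M$ is readable.

Take as reference the control $c$ applied for a time $T$. Insert pulses $(\beta,\theta')$ at times $T-t_b$, with $t_b>0$, and put $W=L_{(\beta,\theta')}-L$. Apply Duhamel's formula twice. By Lemma 3,
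\[
\|WP_uWP_tF_a\|_\infty\le CN,\qquad\|(LW-WL)P_tF_a\|_\infty\le CN
\]
for $u,t\le T$. The first bound controls the second-order term. The second shows that the first-order integrand is Lipschitz in time. So Lemma 1 applies, with an error $O(|s|^2)$ and
\[
R_{ab}=N^{-1}\E\,\mathsf E_0\,P_{T-t_b}WP_{t_b}F_a ,
\]
where $\mathsf E_0$ is the uniform average.

Lemma 3 also gives $\osc P_tf\le2e^{-(1-\beta\Delta)t}S_1(f)$. As $T\to\infty$, we may therefore replace $\mathsf E_0P_{T-t_b}$ by the Gibbs average $\bra\cdot\ket$ at $c$, uniformly in $N$. Divide by $\theta'-\theta$ and let $\theta'\to\theta$. The entries become $N^{-1}\E\,{\cal E}(M,P_{t_b}F_a)$, where
\[
{\cal E}(f,g)=\sum_i\bra(1-\psi_i^2)\,\partial_if\,\partial_ig\ket=-\bra fLg\ket
\]
is the Dirichlet form. All time derivatives of these entries are bounded uniformly in $N$. Finite differences near $t_b=0$ thus let us replace $P_{t_b}$ by $L^{r+b}$. By detailed balance ${\cal E}(M,L^{r+b}F_a)={\cal E}(F_b,F_a)$.

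So the Gram matrix $N^{-1}\E\,{\cal E}(F_a,F_b)$ converges along a subsequence to a singular matrix. Let $x$ be a null vector of the limit. Each $\partial_iF$ depends on boundedly many spins. Every configuration of these spins has Gibbs probability bounded away from zero, and $1-\psi_i^2$ is bounded away from zero as well. Hence ${\cal E}(F,F)\ge C^{-1}\sum_i\|\partial_iF\|_\infty^2$, which gives (\ref{null}).\qed
\vsp

We can now bound the size of the clusters. We shall show that (\ref{sparse}) holds with a block diagonal $B$ whose blocks have at most $(2k)^{k+2}$ sites. It is enough to do so along a further subsequence of any given subsequence.

Start from the matrix $B$ of (\ref{sparse}), with $\Delta=2k$. We may assume that the measures $N^{-1}\E\sum_{\rm bonds}\delta_{|B_{ij}|}$ converge to a measure $\lambda$ on $[0,1]$. Delete the bonds with $|B_{ij}|\le\eta_N$, where $\eta_N\to0$ so slowly that the remaining measures converge to the restriction of $\lambda$ to $(0,1]$. Then (\ref{sparse}) still holds, and
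\be
\lim_{\eta\to0}\limsup_NN^{-1}\E\,\#\{(i,j):0<|B_{ij}|<\eta\}=0 .
\label{weak}
\ee
By Lemma 4 the $B$-system has the same limit $m$, so it closes with $k$ order parameters. Apply Lemma 5 with $r=3$ and $0<\beta\Delta<\theta<\min(c_0,1)$. Let $L^nM$ be the highest power occurring in $F$, so that $3\le n\le k+3$.

We isolate one term of $F$ that stretches along a path and cannot cancel. A similar device is used to exclude local conserved quantities in quantum spin chains \cite{Shi}. Write $B=\xi A'\xi$, $\tau_i=\xi_i\sigma_i$ and $g=A'\tau$. In this argument $\partial_i$ acts on $\tau_i$. Then $M=\sum_i\xi_i\tau_i$ and
\[
L=\sum_i[\phi(g_i)-\tau_i]\partial_i+\sum_i\xi_iX_i,\qquad X_i=\chi(g_i)\partial_i,
\]
where
\[
\phi(g)=\tfrac12[\tanh(\theta+\beta g)-\tanh(\theta-\beta g)],\qquad
\chi(g)=\tfrac12[\tanh(\theta+\beta g)+\tanh(\theta-\beta g)].
\]
On $[-\Delta,\Delta]$ the functions $\phi'$, $\chi$ and $-\chi''$ are strictly positive.

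Since $LM=\sum_i\xi_i[\phi(g_i)-\tau_i]+\sum_i\chi(g_i)$, the function $L^aM$ has degree at most $a$ in $\xi$ for $a\ge1$. Consider an induced path in the graph of $B$, and label its sites $1,\ldots,n$ in order. Up to the leading coefficient of $F$, the coefficient of $\xi_1\cdots\xi_n$ in $F$ is
\be
\Phi(\tau)=\sum X_{i_n}\cdots X_{i_2}\,\phi(g_{i_1}),
\ee
summed over all orderings $(i_1,\ldots,i_n)$ of these sites.

An ordering contributes only if each site after the first is adjacent to an earlier one. If $i_1\ne1$, site 1 therefore comes after site 2. The operator $X_1$ removes all dependence on $\tau_1$. No later operator restores it, because the path is induced. So only the ordering $(1,2,\ldots,n)$ contributes to $\partial_1\Phi$, and
\be
\partial_1\cdots\partial_{n-2}\Phi=\partial_2\phi(g_1)\Big[\prod_{j=2}^{n-1}\partial_{j-1}\partial_{j+1}\chi(g_j)\Big]\chi(g_n).
\ee
By the signs of $\phi'$, $\chi''$ and $\chi$, its modulus is at least $C^{-1}\prod_{j<n}B_{j,j+1}^2$. Neither taking a Fourier coefficient nor applying $\partial_j$ can increase the norms involved, so
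\[
\E_\xi\|\partial_1F\|_\infty^2\ge C^{-1}\prod_{j<n}B_{j,j+1}^4 .
\]

By (\ref{null}), for each $\eta>0$ only $o(N)$ sites on average start an induced path of $n$ sites whose bonds all have strength at least $\eta$. By (\ref{weak}) and the bound on the degrees, the same holds without the restriction on the strengths. Shortest paths are induced. So all but $o(N)$ sites lie within distance $n-2\le k+1$ of every site of their component. Such a component has at most $\sum_{j\le k+1}(2k)^j\le(2k)^{k+2}$ sites. Deleting the bonds of all larger components costs $o(N)$, which proves the claim.
\vsp

It remains to count the types of cluster. For each $J$, choose the partition into blocks of at most $(2k)^{k+2}$ sites that discards the least squared weight, and let $B$ keep the entries of $J$ inside the blocks. The choice can be made from the $|J_{ij}|$ alone, so Lemma 4 applies.

The possible blocks $K$ lie in a compact space. Let $m_K(w)$ be the mean magnetisation per spin of the finite system $K$, which is continuous in $K$. Let $\nu_N$ be the law of the block containing a uniformly chosen site. Every limit point of $\nu_N$ is a gauge-invariant probability measure $\nu$ with
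\be
m(w)=\int m_K(w)\,d\nu(K)\qquad\text{for all }w.
\label{mix}
\ee
The set of all such measures is closed under countable convex combinations. By mixing a dense sequence in it, we find one measure $\nu$ whose support contains the supports of all the others. We show that this support is finite.

Draw $K$ from $\nu$ and fill the system with copies of $K$, leaving any remaining spins free. By (\ref{mix}) this ensemble closes with $k$ order parameters. Apply Lemma 5 with $r=0$ and $\theta=0$. For each small $\beta>0$ there is a nonzero $x$ such that $\sum_ax_aL^aM$ is constant on every cluster $K$ in the support of $\nu$. The constant is zero, because $L^aM$ is odd in $\sigma$.

Consider the rows $(L^aM(\sigma))_{a=0}^k$, indexed by $K$ in the support and by $\sigma$. Their entries belong to the field of quotients of real exponential polynomials $\sum\gamma e^{\alpha\beta}$. The determinant of any $k+1$ rows vanishes for small $\beta>0$, and hence identically. The rank over this field is therefore at most $k$. So there are exponential polynomials $p_a$, not all zero and independent of $K$, such that
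\be
\sum_{a=0}^kp_a(\beta)L^aM=0\qquad\text{for all real }\beta.
\label{ident}
\ee
Let $Z_n$ be the set of all real symmetric $n\times n$ matrices $K$ with zero diagonal, with no bound on the entries, such that (\ref{ident}) holds for every $\xi K\xi$.

{\it The set $Z_n$ is a finite union of affine spaces.} Multiply (\ref{ident}) by $\prod_{i,\sigma}\cosh^k(\beta h_i(\sigma))$. Each of the finitely many conditions then reads $\sum_j\gamma_je^{\beta\ell_j(K)}\equiv0$, with fixed numbers $\gamma_j$ and fixed affine functions $\ell_j$. Exponentials with distinct exponents are linearly independent. So if $K\in Z_n$, then $Z_n$ contains every $K'$ for which $\ell_j(K')=\ell_{j'}(K')$ whenever $\ell_j(K)=\ell_{j'}(K)$. There are finitely many such patterns of coincidences.

{\it The set $Z_n$ is bounded.} Write
\[
\sum_ap_a(\beta)\zeta^a=\sum_aq_a(\beta)\Big(\frac{\zeta+1}{\beta}\Big)^a .
\]
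The $q_a$ are entire and not all zero. Divide them by the highest power of $\beta$ that they have in common. Their values at $\beta=0$ are then the coefficients of a nonzero polynomial $q$, independent of $K$.

We have $L=L_0+\beta L_1+O(\beta^2)$, with $L_1=\sum_ih_i\partial_i$. The operator $L_0$ is diagonalisable, and its eigenspace for $-1$ consists of the linear functions $v\cdot\sigma$. On these $L_1$ acts as $v\mapsto Kv$. Let $\Pi_\beta$ be the spectral projection of $L$ for the eigenvalues near $-1$. For a semisimple eigenvalue, perturbation theory \cite[II.2.3]{Kato} gives $\Pi_\beta\to\Pi_0$ and $\beta^{-1}(L+1)\Pi_\beta\to\Pi_0L_1\Pi_0$. Applying $\Pi_\beta$ to (\ref{ident}) and letting $\beta\to0$, we get $q(\xi K\xi)\one=0$ for every $\xi$. Hence $q(K)=0$, and the eigenvalues of $K$ lie among the roots of $q$. Here the finite spectrum familiar from the toy model appears.

A bounded finite union of affine spaces is a finite set. So all limit points of $\nu_N$ are carried by one finite list. Replace each block by the nearest member of the list of the same size, or by free spins if there is none. This costs $o(N)$ and proves (a)$\Rightarrow$(b), with the stated bound on the block size.

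For (b)$\Rightarrow$(c), apply a common random gauge transformation to $J$ and $B$, and add the gauge images of the blocks to the list. Along a subsequence, the mean fraction of sites in blocks of type $K$ converges to some $\nu_K$. By Lemma 4, $m(w)=\sum_K\nu_Km_K(w)$. As order parameters we take the probability vectors of the listed clusters, which obey their linear master equations. The implication (c)$\Rightarrow$(a) is immediate, and Theorem 1 is proved.
\vsp

We turn to Theorem 2. In (i), if $\E\,\tr J^2=o(N)$, Lemma 4 with $B=0$ gives $\dot m=\tanh\theta-m$, so (\ref{closure}) holds.

Conversely, assume (\ref{closure}). Let $w'$ be a protocol with $m(w')=0$. Reversing all its fields reverses all spins, and so leaves $\Omega$ unchanged. The function $J\one\cdot\sigma$ is odd, and it is readable by Lemma 2. Hence (\ref{read}) gives $(J\one,\bra\sigma\ket_{w'})\to0$.

Take for $w'$ the protocol $w(s)$ of (\ref{pulse}), with a single short pulse $(\beta,0)$, followed by the control $(0,-c_0)$ until $m$ has returned to zero. By (G), $(J\one,\one)=0$. So the last stage only multiplies $(J\one,\bra\sigma\ket)$ by a fixed positive factor. Letting $s\to0$ in (\ref{pulse}) gives $(J\one,\Em\tanh\beta h)\to0$. Dividing by $\beta$ and letting $\beta\to0$ gives
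\[
\mu\|J\one\|_2^2=\mu N^{-1}\E\,\tr J^2\to0 .
\]
This proves (i). The memory missed by $\Omega$ is of the Kovacs type: a magnetisation that has been brought to zero does not determine its own future.

For (ii), let $\tilde J$ be the biased matrix. Lemma 2 and (\ref{pulse}) used only a bounded norm and bounded moments of the fields. They therefore apply to $\tilde J$, with vectors $\tilde u^n$ and $\tilde v^n$. Put $\bar u^n=N^{-1}\sum_iu_i^n$. Expanding the symmetric polynomials in $J_0/N$ gives, in $\|\cdot\|_2$,
\[
\tilde u^n=\sum_{r\le n}\frac{J_0^r}{r!}\,u^{n-r}+O(N^{-1}),\qquad
\tilde v^n=\sum_{r\le n}\frac{J_0^r}{r!}\,(v^{n-r}+J_0\bar u^{n-r}\one)+O(N^{-1}).
\]
These relations are triangular. So $u^n$ can still be used as a column, and $v^n+J_0\bar u^n\one$ is readable.

For even $n\ge2$, the sum $N\bar u^n$ is homogeneous of degree $n$ in $\xi$, and $v_j^{n-1}$ consists of its terms that contain $\xi_j$. Hence $\E(\bar u^n)^2=\|v^{n-1}\|_2^2/(nN)\to0$. It follows that $v^n$ and $\tilde Jv^n$ are readable, and that $(\tilde Jv^n,u^{n'})=(Jv^n,u^{n'})+o(1)$ for even $n,n'\ge2$. Thus (\ref{det}) holds with $n,n'\in\{2,4,\ldots,2k+2\}$. The argument leading to (\ref{sparse}) now applies with $2k+2$ in place of $2k$.
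\vsp

We set out to learn whether the failure found by Coolen and Franz is due to their model, to their observables, or to something more general. For Ising systems with gauge-invariant couplings of bounded norm, driven by both temperature and field, it is general. Finitely many continuous order parameters are exact only for a mixture of finitely many kinds of finite cluster. In that case the cluster master equations already solve the problem, and nonlinear order parameters add no further systems to the list. The obstruction appears at arbitrarily high temperature and on finite time-scales, so it needs neither aging nor replica symmetry breaking.

The theorems say nothing about the accuracy of approximate closures, or about function-valued order parameters such as that of \cite{CLS}. Unbounded couplings or degrees, and closure at one fixed temperature, are not covered. Without gauge invariance we have only Theorem 2(ii), and the classification remains open.

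\end{document}
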